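# Minimax Rates for Individualized Causal Mediation Effects on Restricted Mean Survival under Smooth Conditional Generators

Claude

*Autonomous unpublished manuscript*

*Abstract:* Conditional generators have been proposed for estimating individualized direct and indirect effects on survival time. We determine how accurately these effects can be estimated on the restricted mean scale. There are $d$ covariates with a bounded density. The mediators and the event time come from generators that are Hölder of order $\beta>1$ in their inputs and arbitrary in their noise. We assume overlap, a positive chance of surviving to the horizon, and conditionally independent censoring with a bounded hazard. With at most $\beta$ mediators, the minimax root mean squared error is, up to logarithmic factors,
$$n^{-\beta/(2\beta+d)}+n^{-\alpha/(2\alpha+d-2)},\qquad \alpha=2+\frac{(d-1)(\beta-1)}{2\beta}.$$
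An adversarial estimator attains this rate without modeling the propensity score or the censoring law. It uses the model constants and is not computationally efficient. If the outcome generator constrains only the conditional restricted means, the error is at least of order $n^{-\alpha/(2\alpha+d)}$. Thus, when $\beta>\alpha$, a generative model of the whole distribution gives a polynomially faster rate for a mean effect.

*Key words and phrases:* Causal mediation analysis; Conditional generator; Individualized causal effects; Minimax rate; Restricted mean survival time.

## 1. Introduction

Causal mediation analysis splits the effect of a treatment into a part that passes through a mediator and a part that does not (Imai et al., 2010). In clinical studies both parts may vary with patient characteristics, and the outcome is often a censored event time.

Huan, Song and Yuan (in press) proposed CGAN-ICMA-SO for this setting. One conditional generator produces the mediator and another produces the event time. Individualized causal effects (ICEs) are obtained by composing the two and averaging. Their theory concerns consistency of the generated distributions, and they leave convergence rates open. Their approach also raises a more basic question. An ICE is a difference of conditional means, so what is gained by modeling whole distributions?

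Two lines of work come closest. The first gives minimax rates for conditional average treatment effects when the effect and the nuisance functions are Hölder smooth (Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026). Related upper bounds cover heterogeneous mediation (Rubinstein et al., 2022; Dolmatov et al., 2026) and censored outcomes (Cui et al., 2023). The second gives rates for conditional generative models under distributional losses (Schmidt-Hieber and Zamolodtchikov, 2024; Tang and Yang, 2025; Chen et al., 2026; Park et al., 2026).

To our knowledge, neither line determines the rate for ICEs in a generative survival model. With finite follow-up, the identifiable mean is the restricted mean, which does not inherit the smoothness of the generator. Even an affine generator produces a kink where it crosses the horizon. Hölder regression theory then guarantees only the Lipschitz rate $n^{-1/(d+2)}$.

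We find the minimax rate, up to logarithms, under Assumptions (I)–(III) below, for every $\beta>1$, every $d$, and at most $\beta$ mediators. This covers the scalar mediator of Huan, Song and Yuan. The result has three consequences.

1. Despite the kinks, the rate $n^{-\beta/(2\beta+d)}$ is attainable for all $\beta$ when $d\le2$, and up to an explicit threshold when $d\ge3$. Past the threshold a different exponent takes over, which tends to $(d+3)/(4d+2)<1/2$.
2. Unknown treatment assignment, mediator law and censoring law do not change the exponent. The propensity score and the censoring hazard may be nowhere continuous.
3. For $\beta>\alpha$, the rate is polynomially faster than the best rate possible when only the class of mean functions is known.

Our proofs use several earlier ideas. Restricted means of affine generators are shallow ReLU networks, whose entropy and regression rates are known (Parhi and Nowak, 2023; Siegel and Xu, 2024). Our lower bound adapts the ridge-function packings of that literature. Our entropy bound combines multilevel Maurey sampling (Pisier, 1981; Carl et al., 1999) with a level-set count in the spirit of Yomdin (1983). Balancing weights for censored data appear in Leete et al. (2019) and Pham et al. (2023). We choose ours sequentially by the supermartingale method of defensive forecasting (Vovk et al., 2005; see also Blackwell, 1956).

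Section 2 formulates the problem, Section 3 constructs the estimator, and Section 4 states the rates. Section 5 discusses limitations. All proofs are in the Supplementary Material following the references.

## 2. Problem Formulation

### 2.1 Preliminary

Let $X\in[0,1]^d$ be the covariates, $T\in\{0,1\}$ the treatment, $M\in[0,1]^q$ the mediators, $Y>0$ the event time, and $C\in(0,\infty]$ the censoring time. Put $W=(X,M)$ and $D=d+q$. We observe $n$ independent copies of $(W,T,\widetilde Y,\Delta)$, where $\widetilde Y=\min(Y,C)$ and $\Delta=1\{Y\le C\}$. Time is scaled so that the horizon is 1.

The Hölder ball $\mathcal H^\beta(L)$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We regard a generator $f(w,Z)$ with noise $Z$ as a random function $f(w)$.

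In bounds, $c$ and $C$ are positive constants depending only on the model constants. We write $a\asymp b$ if $cb\le a\le Cb$. We write $a\lesssim b$ if $a\le C(\log n)^Cb$, so **the symbol $\lesssim$ hides logarithms**. A dyadic number is one of $1,1/2,1/4,\ldots$. Throughout, $n$ is sufficiently large.

### 2.2 General Assumptions

Fix $\beta>1$, $d,q\ge1$, $L\ge2$, $0<\eta\le1/4$ and $\kappa>0$. The model $\mathcal P$ consists of the laws satisfying the following.

**(I) [Smooth generators]** For $t\in\{0,1\}$ there are random functions $g_t:[0,1]^d\to[0,1]^q$ and $f_t:[0,1]^D\to(0,\infty)$, with coordinates in $\mathcal H^\beta(L)$, such that
$$M\mid(T=t,X=x)\sim g_t(x),\qquad Y\mid(T=t,W=w)\sim f_t(w).$$

**(II) [Design and overlap]** $X$ has a density bounded by $1/\eta$. Also, $\eta\le P(T=1\mid W)\le1-\eta$, and $P\{f_t(w)\ge1\}\ge\eta$ for all $t,w$.

**(III) [Noninformative censoring]** Given $(T,W)$, the censoring time is independent of $Y$ and has a hazard function bounded by $\kappa$ on $[0,1)$.

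The noise may have any dimension, and neither $M$ nor $Y$ needs a density.

### 2.3 Problems

Taking $f_{t'}$ and $g_t$ independent, define
$$\theta_{t't}(x)=E\min\{f_{t'}(x,g_t(x)),1\}.$$
Under consistency and sequential ignorability, the mediation formula identifies this with $E[\min\{Y(t',M(t)),1\}\mid X=x]$. The individualized natural indirect, natural direct and total effects are
$$\xi(t;\cdot)=\theta_{t1}-\theta_{t0},\qquad \zeta(t;\cdot)=\theta_{1t}-\theta_{0t},\qquad \tau=\theta_{11}-\theta_{00}.$$
Let $e$ denote any of these five functions. We seek its minimax risk in $L^2(P_X)$ and $L^1(P_X)$. Put
$$u=\frac d\beta,\qquad \alpha=2+\frac{(d-1)(\beta-1)}{2\beta},\qquad \nu=\max\Big\{u,\frac{d-2}{\alpha}\Big\},\qquad r=r_n=n^{-1/(2+\nu)}.$$
Then $r_n$ has the order displayed in the abstract, and $nr^2=r^{-\nu}\ge1$. Also put $\bar r=r+n^{-\beta/(\beta+D)}$.

## 3. Method

Fix $(t',t)$. We decompose $\theta_{t't}$ according to the distance of the event time from the horizon and estimate each component separately. Components close to the horizon are the least regular in $x$, but they also have the least noise.

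### 3.1 Multiscale Decomposition

Let $z(x)=1-f_{t'}(x,g_t(x))$. Since $\beta>1$, we have $z\in\mathcal H^\beta(C)$. Moreover, $z<1$ and $\theta_{t't}=1-Ez_+$.

Take a nonincreasing cutoff $\chi_0$ equal to 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, with $|\chi_0^{(k)}|\le C^k(k!)^2$. The usual cutoff built from $e^{-1/y}$ has this property. Set $\chi(y)=y\{\chi_0(y)-\chi_0(2y)\}$, which is supported in $[1/2,2]$ and takes values in $[0,2]$.

Let $\delta$ range over the dyadic numbers in $[r,1]$. Telescoping gives
$$\Big|\theta_{t't}-1+\sum_\delta\delta p_\delta\Big|\le2r,\qquad p_\delta(x)=E\chi\{z(x)/\delta\}.\tag{3.1}$$

**Proposition 1.** *For each $\delta$ there is a finite set $\mathcal N_\delta$ of $[0,2]$-valued functions, depending only on $n$ and the model constants, such that for every law in $\mathcal P$,*
$$\min_{p\in\mathcal N_\delta}\|p-p_\delta\|_{L^2[0,1]^d}\lesssim r/\delta,\qquad \log|\mathcal N_\delta|\lesssim nr^2/\delta^2.$$

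Let $\mathcal A_\delta$ consist of the sets $\{p-p'>s\}$, with $p,p'\in\mathcal N_\delta$ and dyadic $s\in[r,1]$. The discriminators are
$$\psi_{\delta,A}(x,y)=1_A(x)\,\delta\chi\{(1-y)/\delta\},\qquad A\in\mathcal A_\delta.$$
They take values in $[0,2\delta]$, are uniformly Lipschitz in $y$, and vanish for $y\ge1$. Write
$$H_\delta=\log(n^2|\mathcal A_\delta||\mathcal N_\delta|)\lesssim nr^2/\delta^2,\qquad n_A=\#\{i:X_i\in A\}.$$

### 3.2 Adversarial Weights

One system of weights handles treatment assignment, the change of mediator law, and censoring. Let $J=n^2$ and $K_i=\lceil J\widetilde Y_i\rceil$. Set
$$\Omega_{i,-1}=1\{T_i=t\},\qquad \Omega_{i0}=\omega_{i0}1\{T_i=t'\},$$
and, for $1\le k<J$,
$$\Omega_{ik}=\begin{cases}\Omega_{i,k-1}/(1-\omega_{ik}),&K_i>k,\\0,&K_i=k,\ \Delta_i=0,\\\Omega_{i,k-1},&\text{otherwise.}\end{cases}$$
Each control has two possible values: $\omega_{i0}\in\{0,1/\eta\}$ and $\omega_{ik}\in\{0,\kappa/J\}$. All weights lie in $[0,C_1]$, where $C_1=e^{2\kappa}/\eta$.

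For a function $G(k,w)$, define its imbalance and variance proxy by
$$I(G)=\sum_{k=0}^{J-1}\sum_iG(k,W_i)(\Omega_{ik}-\Omega_{i,k-1}),\qquad v(G)=\sum_{k=0}^{J-1}\sum_i\gamma_kG(k,W_i)^2,$$
where $\gamma_0=1$ and $\gamma_k=1/J$ for $k\ge1$.

**Functions to be balanced.** Let $m=\lceil2\eta^{-1}\log n\rceil$, and let $\mathbf f=(f^1,\ldots,f^m)$ be a tuple of functions in $\mathcal H^\beta(L)$ on $[0,1]^D$. For $\psi=\psi_{\delta,A}$, put $G_{\psi,\mathbf f}(0,w)=\psi(x,f^1(w))$. For $k\ge1$, put
$$G_{\psi,\mathbf f}(k,w)=\psi(x,f^j(w)),$$
where $j$ is the first index with $f^j(w)>k/J$. The value is zero if there is no such index. This is rejection sampling of an event time beyond $k/J$.

For dyadic $\varepsilon\in[1/n,1]$, let $\mathcal F_\varepsilon$ be a smallest $\varepsilon$-net of the tuples in the supremum norm. The family $\mathcal G_{\delta,\varepsilon}$ contains the following functions and their negatives, for all $A\in\mathcal A_\delta$ and $\mathbf f\in\mathcal F_\varepsilon$:

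- the differences $G_{\psi,\mathbf f}-G_{\psi,\mathbf f'}$ with $\mathbf f'\in\mathcal F_{2\varepsilon}$ and $\|\mathbf f-\mathbf f'\|_\infty\le3\varepsilon$, or $G_{\psi,\mathbf f}$ itself when $\varepsilon=1$;
- the function $N_{\psi,\mathbf f,\varepsilon}(k,w)=\delta\,1\{x\in A,\ k\ge1,\ \min_j|f^j(w)-k/J|\le\varepsilon\}$.

Discard zero functions. Divide unit mass equally among the families, and then equally within each family. Call the resulting masses $\pi_G$, and set
$$H_G=\log(n/\pi_G),\qquad\lambda_G=\min\Big\{\sqrt{H_G/v(G)},\ \frac1{C_1\|G\|_\infty}\Big\},\qquad C_2=(1+8\kappa)C_1^2.$$

**Choice of controls.** Process the pairs $(k,i)$ in lexicographic order. At the current pair, let $I^-(G)$ be the partial sum of $I(G)$ over earlier pairs. Let $v^+(G)$ be the partial sum of $v(G)$ including the current pair. Compute
$$\Gamma_{ik}=\sum_G\pi_G\lambda_GG(k,W_i)\exp\{\lambda_GI^-(G)-C_2\lambda_G^2v^+(G)\}.$$
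Choose $\omega_{ik}=0$ if $\Gamma_{ik}\ge0$, and choose the positive value otherwise.

### 3.3 The Estimator

Define $\widehat S_\delta(A)=n^{-1}\sum_i\Omega_{i,J-1}\Delta_i\psi_{\delta,A}(X_i,\widetilde Y_i)$. Let $\widehat p_\delta$ minimize over $p\in\mathcal N_\delta$ the criterion
$$\mathcal L_\delta(p)=\max_{A\in\mathcal A_\delta}\frac{\big|\widehat S_\delta(A)-n^{-1}\sum_i1\{T_i=t,X_i\in A\}\,\delta p(X_i)\big|}{\sqrt{n_A/n}+r/\delta}.$$
Let $\widehat\theta_{t't}$ be $1-\sum_\delta\delta\widehat p_\delta$, clipped to $[0,1]$. Taking differences gives $\widehat e$.

## 4. Convergence Rates

**Theorem 1.** *Under (I)–(III), for every $\beta>1$ and $d,q\ge1$,*
$$\sup_{\mathcal P}\big\{E\|\widehat e-e\|^2_{L^2(P_X)}\big\}^{1/2}\lesssim r_n+n^{-\beta/(\beta+d+q)}.$$

**Theorem 2.** *For the same parameters, every estimator $\widetilde e$ satisfies*
$$\sup_{\mathcal P}E\|\widetilde e-e\|_{L^1(P_X)}\ge c\,r_n.$$
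*This holds even with uniform covariates, randomized treatment, a known mediator law and no censoring.*

If $q\le\beta$, the second term in Theorem 1 is at most $r_n$. **Hence, for $q\le\beta$, the minimax rate of each ICE is $r_n$ up to logarithms, in both losses.** The term $n^{-\alpha/(2\alpha+d-2)}$ is the slower of the two terms in $r_n$ exactly when
$$2(d-2)\beta^2-d(d+3)\beta+d(d-1)>0.$$
This never occurs for $d\le2$. For $d=6$, it occurs when $\beta$ exceeds about 6.14.

To isolate the value of the generative structure, let $\mathcal P^{\rm mean}$ be obtained from $\mathcal P$ by allowing the law of $Y$ given $(T,W)$ to be replaced. The replacement must have the same restricted mean and keep $P(Y\ge1\mid T,W)\ge\eta$. The two models have exactly the same restricted mean regressions and ICE functions.

**Theorem 3.** *Every estimator satisfies $\sup_{\mathcal P^{\rm mean}}E\|\widetilde e-e\|_{L^1(P_X)}\ge c\,n^{-\alpha/(2\alpha+d)}$.*

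This bound is polynomially larger than $r_n$ whenever $\beta>\alpha$, and in particular when $\beta>(d+3)/2$. The table shows the limiting exponents as $\beta\to\infty$.

| $d$ | 1 | 2 | 6 | 10 |
|---|---|---|---|---|
| Generative model | 1/2 | 1/2 | 9/26 | 13/42 |
| Same mean functions (at most) | 2/5 | 5/14 | 3/10 | 13/46 |

The last row agrees with the regression exponent for shallow ReLU networks in Parhi and Nowak (2023).

Finally, ordinary censoring positivity cannot replace the hazard bound.

**Proposition 2.** *If the hazard condition in (III) is replaced by $P(C\ge1\mid T,W)\ge1/2$, the minimax $L^1(P_X)$ risk of each ICE is bounded away from zero, uniformly in $n$.*

## 5. Discussion

In a smooth generative model, irregularity of an individualized restricted mean comes from subjects whose event times cross the horizon. Their contribution can be read from events near the horizon, where it carries little noise. This is why $d-2$ appears in the generative rate and $d$ in the mean-only bound.

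Our estimator searches finite but very large classes and requires the model constants, including $\beta$. We do not show that CGAN-ICMA-SO, or any gradient-trained network, attains the rate. The exact logarithmic factors remain open, as does the rate when $q$ is so large that the second term of Theorem 1 dominates. Requiring smoothness in a low-dimensional noise variable would give a smaller model, whose rate may be faster.

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

Carl, B., I. Kyrezi and A. Pajor (1999). Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* 60, 871–896.

Chen, J., Z. Guo and X. Shen (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.

Cui, Y., M. R. Kosorok, E. Sverdrup, S. Wager and R. Zhu (2023). Estimating heterogeneous treatment effects with right-censored data via causal survival forests. *J. R. Stat. Soc. B* 85, 179–211.

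Dolmatov, M., E. E. M. Moodie, D. A. Stephens and D. Bandyopadhyay (2026). Semi- and non-parametric approaches to individualized treatment regimes in the presence of causal mediation. arXiv:2606.21708.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Huan, C., X. Song and H. Yuan (in press). Conditional generative adversarial network for individualized causal mediation analysis with survival outcome. *Statistica Sinica*, doi:10.5705/ss.202024.0188.

Imai, K., L. Keele and D. Tingley (2010). A general approach to causal mediation analysis. *Psychol. Methods* 15, 309–334.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 793–816.

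Kolmogorov, A. N. and V. M. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 3–86.

Leete, O. E., N. Kallus, M. G. Hudgens, S. Napravnik and M. R. Kosorok (2019). Balanced policy evaluation and learning for right censored data. arXiv:1911.05728.

Liu, S. and M. Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Parhi, R. and R. D. Nowak (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* 69, 1125–1140.

Park, S., K.-S. Moon and H. Kim (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.

Pham, K., D. A. Hirshberg, P.-M. Huynh-Pham, M. Santacatterina, S.-N. Lim and R. Zabih (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.

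Rubinstein, M., Z. Branson and E. H. Kennedy (2022). Heterogeneous interventional indirect effects with multiple mediators: non-parametric and semi-parametric approaches. arXiv:2210.08272.

Schmidt-Hieber, J. and P. Zamolodtchikov (2024). Generative modelling via quantile regression. arXiv:2409.04231.

Siegel, J. W. and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.* 24, 481–537.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 73–205.

Tang, R. and Y. Yang (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. *Proc. AISTATS*.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 495–515.

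## Supplementary Material

### S1. Standard Tools

Besides Assouad's lemma and Khintchine's inequality, we use the following facts.

**(T1)** The ball $\mathcal H^\beta(L)$ on $[0,1]^D$ has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-D/\beta}$ (Kolmogorov and Tikhomirov, 1959).

**(T2)** Suppose a martingale starts at zero, has increments bounded by $b$, and has predictable variation at most $v$. Its final absolute value is at most $C(\sqrt{vH}+bH)$ with probability at least $1-2e^{-H}$ (Freedman, 1975).

**(T3)** If a random element $U$ of a Hilbert space has norm at most $R$, then $EU$ is within $R/\sqrt k$ of an average of $k$ of its values (Pisier, 1981).

**(T4)** If $F$ is convex and $b$-Lipschitz and $\sigma$ is a vector of independent fair signs, then $P\{F(\sigma)\le EF(\sigma)-s\}\le Ce^{-cs^2/b^2}$ (Talagrand, 1995).

**(T5)** If every ball of radius $s$ has prior probability at most $p$, an estimator is within $s$ of the target with probability at most $(\mathcal I+\log2)/\log(1/p)$. Here $\mathcal I$ is the mutual information between parameter and data (Fano's inequality).

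### S2. Proof of Proposition 1

We first count the cubes on which a smooth function is both steep and close to zero. Gradients are measured in the maximum norm.

**Lemma S1.** *Let $z\in\mathcal H^\beta(C)$, $s>0$ and $\Lambda\ge1$. The number of dyadic cubes $Q$ of side $\rho$ satisfying*
$$g_Q:=\sup_Q|\nabla z|\ge s,\qquad \inf_Q|z|\le\Lambda\rho g_Q$$
*is at most $C\Lambda\rho^{1-d}s^{-1/(\beta-1)}\log(2+1/s)$.*

*Proof.* We may assume $s\le C$. Put $h=cs^{1/(\beta-1)}\le1$. For small $c$, on every cube of side at most $h$, each $\partial_iz$ is within $s/10$ of a polynomial of degree less than $\beta$. If $\rho>h$, the trivial count $\rho^{-d}$ suffices. So let $\rho\le h$.

On a counted cube, choose $i$ with $\sup_Q|\partial_iz|=g_Q$. The approximating polynomial has supremum norm at least $0.9g_Q$. By Markov's inequality for derivatives of polynomials, its absolute value is at least $0.6g_Q$ on a subset of volume $c\rho^d$. On this subset $|\partial_iz|\ge g_Q/2$ and $|z|\le(\Lambda+d)\rho g_Q$. The subset therefore lies in
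$$E_i=\{|\partial_iz|\ge s/2,\ |z|\le C\Lambda\rho|\partial_iz|\}.$$

Cut each line in direction $i$ into at most $2/h$ segments of length at most $h$. On one segment, let $P$ approximate $\partial_iz$ as above. The set $\{|P|\ge0.4s\}$ is covered by $C\log(2+1/s)$ intervals, on each of which $s'\le|P|\le2s'$ for some $s'\ge0.4s$.

On such an interval $z$ is monotone with slope of order $s'$, so $E_i$ occupies length at most $C\Lambda\rho$. Thus $|E_i|\le C\Lambda\rho h^{-1}\log(2+1/s)$. Summing over $i$ and dividing by $c\rho^d$ proves the lemma. ∎

Now fix $\delta$ and put $a=r/\delta$. Choose dyadic $b\le\ell$ with $b\asymp r^{1/\beta}$ and $\ell\asymp\delta^{1/\beta}$. Norms in this section are in $L^2[0,1]^d$. By the *cost* of a set we mean the log-cardinality of a net of radius $Ca$.

**Step 1: Decomposition.** For dyadic $h\in[b,\ell]$, let $z_h$ be the piecewise Taylor polynomial of $z$, of degree $\lceil\beta\rceil-1$, on the dyadic cubes of side $h$. Put $\varphi_h=\chi(z_h/\delta)$. Then
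$$|z-z_h|\le Ch^\beta,\qquad|\nabla z-\nabla z_h|\le Ch^{\beta-1},\qquad|\chi(z/\delta)-\varphi_h|\le Ch^\beta/\delta.$$
In particular, it suffices to cover the functions $E\varphi_b$.

Let $K=\lceil\log_2n\rceil$. Since $|\chi^{(k)}|\le C^k(k!)^2$ for $k\ge1$, there is $\Lambda\asymp K$ such that $\chi$ is within $1/n$ of a degree-$K$ Taylor polynomial on every interval of length $1/\Lambda$.

Let $\Pi_\rho$ be the orthogonal projection onto piecewise polynomials of degree at most $\beta K$ on dyadic cubes of side $\rho$. The projection $D_\rho=\Pi_{\rho/2}-\Pi_\rho$ acts separately on these cubes and has rank $\lesssim\rho^{-d}$.

Call a cube of side $\rho\le b$ *active* if, for some $h$, the oscillation of $z_h$ on it exceeds $\delta/\Lambda$ and $\inf|z_h|\le2\delta$ there. On an inactive cube, every $\varphi_h$ is within $1/n$ of a polynomial of degree at most $\beta K$.

Let $\rho_0$ be the largest dyadic number not exceeding $\min(b,c\delta/\Lambda)$. For small $c$, no cube of side $\rho_0$ is active. Hence
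$$\Big\|\varphi_b-\Pi_b\varphi_b-\sum_{\rho_0<\rho\le b}D_\rho\varphi_b\Big\|\le1/n.$$
Counting dimensions, the functions $E\Pi_b\varphi_b$ have cost $\lesssim b^{-d}$, and the functions $ED_\rho\varphi_b$ have cost $\lesssim\rho^{-d}$.

**Step 2: A second bound for $ED_\rho\varphi_b$.** Put $s=\delta/(2d\rho\Lambda)$ and $S=(\rho/\delta)^{1/(\beta-1)}$. The gradient errors in Step 1 are at most $C\delta/\ell$. If this exceeds $s$, then $\rho\ge c\ell/\Lambda$, and the dimension bound is already $\lesssim b^{-d}$.

Otherwise, every active cube has $g_Q\ge s$ and $\inf_Q|z|\le C\delta\le C\Lambda\rho g_Q$. Its ancestor of side $\ell$ satisfies the same conditions with $\ell$ in place of $\rho$. By Lemma S1, the active cubes have total volume $\lesssim\rho S$, and they lie in $\lesssim\ell^{1-d}S$ cubes of side $\ell$.

Write $D_\rho\varphi_b=\sum_hU_h$, where $U_\ell=D_\rho\varphi_\ell$ and $U_h=D_\rho(\varphi_h-\varphi_{2h})$ for $h<\ell$. The volume bound gives
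$$\|U_h\|^2\lesssim(h^\beta/\delta)^2\rho S+n^{-2}.$$

Up to error $C/n$, the function $U_h$ is determined by the list of those $\ell$-cubes and by the Taylor coefficients inside them, rounded to precision $n^{-2}$. Its possible values therefore have a $C/n$-net of log-cardinality $\lesssim h^{-d}\min(1,\ell S)$. By (T3), the cost of $EU_h$ is
$$\lesssim b^{-d}+(h^\beta/r)^2\rho\ell S^2h^{-d}.$$
The last term is monotone in $h$. At $h=b$ it is at most $Cb^{-d}$, because $\rho S\le\ell S\le C$. At $h=\ell$ it is of order $a^{-2}\rho\ell^{1-d}S^2$.

**Step 3: Comparison of exponents.** Add the logarithmically many nets. This gives a net for $p_\delta$ of radius $\lesssim a$, whose elements we clip to $[0,2]$. Since $b^{-d}\asymp r^{-u}$,
$$\delta^2\log|\mathcal N_\delta|\lesssim r^{-u}+\max_{\delta\le\rho\le\delta^{1/\beta}}\min(A_1,A_2),$$
where
$$A_1=\delta^2\rho^{-d},\qquad A_2=r^{-2}\delta^{4-(d-1)/\beta}\rho S^2.$$
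Values of $\rho$ between $c\delta/\Lambda$ and $\delta$ change only logarithmic factors. Both $A_1$ and $A_2$ are powers of $\rho$, with endpoint values
$$(A_1,A_2)=\begin{cases}(\delta^{2-d},\ r^{-2}\delta^{2-d+2\alpha}),&\rho=\delta,\\(\delta^{2-u},\ r^{-2}\delta^{4-u}),&\rho=\delta^{1/\beta}.\end{cases}$$
Note that $2-d+2\alpha=5-(d-1)/\beta$.

If $u\ge2$, both endpoint values of $A_2$ are at most $r^{-2}\delta^{2-u}\le r^{-u}$.

If $u<2$, then $2\alpha>d-2$, so $0<\nu<2$. Use $\min(A_1,A_2)\le A_1^{1-\nu/2}A_2^{\nu/2}$. The endpoint values of this product are $r^{-\nu}\delta^{2-d+\alpha\nu}$ and $r^{-\nu}\delta^{2-u+\nu}$, and both are at most $r^{-\nu}$.

In either case $\delta^2\log|\mathcal N_\delta|\lesssim r^{-\nu}=nr^2$. ∎

### S3. Accuracy of the Weights

Write $\mu_\psi(w)=E\psi(x,f_{t'}(w))$.

**Lemma S2.** *With probability at least $1-C/n$, simultaneously for all $\psi=\psi_{\delta,A}$,*
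$$\Big|\widehat S_\delta(A)-\frac1n\sum_i1\{T_i=t\}\mu_\psi(W_i)\Big|\lesssim\bar r\big(\sqrt{n_A/n}+r/\delta\big).$$

*Proof.* The left side is zero if $n_A=0$, so assume $n_A\ge1$.

**Step 1: Rounding.** Round every censoring time up to a multiple of $1/J$. This changes neither the weights nor $\widehat S_\delta$ unless some subject has $Y_i-1/J<C_i<Y_i<1$. By (III), that event has probability at most $n\kappa/J=\kappa/n$.

We work with the rounded times from now on. Their discrete hazards at steps $1\le k<J$ are at most $\kappa/J$. A censored subject has either final weight zero or $Y_i>1$. Therefore
$$n\widehat S_\delta(A)=\sum_i\Omega_{i,J-1}\psi(X_i,Y_i).$$

**Step 2: Balance.** Condition on all $W_i$. Reveal the $T_i$ one at a time, then all $Y_i$, and then the indicators $1\{C_i=k/J\}$ in lexicographic order. Each control is determined before the corresponding revelation.

Let $V=\Omega_{ik}-\Omega_{i,k-1}$. For $k=0$, its conditional mean is
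$$\omega_{i0}P(T=t'\mid W_i)-P(T=t\mid W_i).$$
For $k\ge1$,
$$V=\Omega_{i,k-1}1\{Y_i>k/J,\ C_i\ge k/J\}\,\frac{\omega_{ik}-1\{C_i=k/J\}}{1-\omega_{ik}}.$$
In both cases the conditional mean is nonpositive when the control is zero, and nonnegative when the control takes its positive value. Our rule thus ensures $\Gamma_{ik}E(V\mid\text{past})\le0$. Also, $|V|\le C_1$ and $E(V^2\mid\text{past})\le C_2\gamma_k$.

Let $\Psi=\sum_G\pi_G\exp\{\lambda_GI(G)-C_2\lambda_G^2v(G)\}$, evaluated along the partial sums. Use $e^y\le1+y+y^2$ for $|y|\le1$, followed by $1+y\le e^y$. This gives
$$E(\Psi_{\rm new}\mid\text{past})\le\Psi_{\rm old}+\Gamma_{ik}E(V\mid\text{past})\le\Psi_{\rm old}.$$
The initial value is at most 1, so the final value is at most $n$ with probability at least $1-1/n$. On this event, for every member $G$ of every family,
$$|I(G)|\le H_G/\lambda_G+C_2\lambda_Gv(G)\le C\{\sqrt{v(G)H_G}+\|G\|_\infty H_G\}.\tag{S1}$$

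**Step 3: Chaining.** Suppose $\|\mathbf f-\mathbf f'\|_\infty\le\varepsilon$. The two rejection samplers select the same index unless a coordinate of $\mathbf f'(w)$ is within $\varepsilon$ of $k/J$. Hence
$$|G_{\psi,\mathbf f}-G_{\psi,\mathbf f'}|\le C\varepsilon1_A+2N_{\psi,\mathbf f',\varepsilon}.\tag{S2}$$
For $\varepsilon\ge1/n$ and fixed $w$, at most $3m\varepsilon J$ steps contribute to the last term.

Every member of $\mathcal G_{\delta,\varepsilon}$ associated with $A$ therefore satisfies
$$\|G\|_\infty\le2\delta,\qquad v(G)\lesssim n_A\min(\delta^2,\varepsilon),\qquad H_G\lesssim H_\delta+\varepsilon^{-D/\beta},$$
where the last bound uses (T1).

Let $\varepsilon_A$ be the smallest dyadic number at least $n_A^{-\beta/(\beta+D)}$. For $\varepsilon\ge\varepsilon_A$, (S1) gives
$$|I(G)|\lesssim\delta\sqrt{n_AH_\delta}+\delta H_\delta+\sqrt{n_A\varepsilon^{1-D/\beta}}+\varepsilon^{-D/\beta}\le C\mathcal E_A,$$
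where
$$\mathcal E_A=\delta\sqrt{n_AH_\delta}+\delta H_\delta+\sqrt{n_A}+n_A^{D/(\beta+D)}.$$

Chain an arbitrary tuple $\mathbf f$ through its nearest net points, down to $\mathbf f'\in\mathcal F_{\varepsilon_A}$. It remains to bound the residual.

Each weight path has total variation at most $3C_1$, and its positive increments at steps $k\ge1$ are at most $C/J$. Apply (S2) together with $|V|=2V_+-V$ to obtain
$$|I(G_{\psi,\mathbf f}-G_{\psi,\mathbf f'})|\le Cmn_A\varepsilon_A+2|I(N_{\psi,\mathbf f',\varepsilon_A})|\lesssim\mathcal E_A.$$
Thus $\sup_{\mathbf f}|I(G_{\psi,\mathbf f})|\lesssim\mathcal E_A$.

Define $G^*(k,w)=E[\psi(x,f_{t'}(w))\mid f_{t'}(w)>k/J]$. If $\mathbf f$ consists of independent copies of $f_{t'}$, then (II) gives
$$\|E_{\mathbf f}G_{\psi,\mathbf f}-G^*\|_\infty\le2\delta(1-\eta)^m\le2\delta/n^2.$$
Since $I$ is linear, $|I(G^*)|\lesssim\mathcal E_A$.

**Step 4: The outcome martingale.** For $0\le k<J$, put
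$$Z_{ik}=\psi(X_i,Y_i)1\{Y_i\le k/J\}+G^*(k,W_i)1\{Y_i>k/J\},$$
and put $Z_{iJ}=\psi(X_i,Y_i)$. Then $Z_{i0}=\mu_\psi(W_i)$. A weight changes at step $k$ only if $Y_i>k/J$. Summation by parts therefore gives
$$n\widehat S_\delta(A)-\sum_i1\{T_i=t\}\mu_\psi(W_i)=I(G^*)+\sum_{k=1}^J\sum_i\Omega_{i,k-1}(Z_{ik}-Z_{i,k-1}).$$

For the double sum we use a second filtration. Condition on all $(W_i,T_i,C_i)$. At the pair $(k,i)$, reveal whether $Y_i\le k/J$ and, if so, its value. The weight $\Omega_{i,k-1}$ is predictable and vanishes unless $T_i=t'$. By (III), the double sum is a martingale.

Its increments are at most $C\delta$. The conditional variance of an increment is at most $C\delta^21_A(X_i)$ times the discrete event hazard at step $k$. By (II), these hazards sum to at most $1/\eta$ for each subject. So (T2) and a union bound show that the double sum is at most $C\mathcal E_A$ in absolute value for all $\psi$, with probability at least $1-C/n$.

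Finally, $H_\delta\lesssim nr^2/\delta^2$ and $1\le n_A\le n$ imply $\mathcal E_A\lesssim\bar r\sqrt{nn_A}+nr^2/\delta$. ∎

### S4. Proof of Theorem 1

Let $\mu(A)=P(X\in A,T=t)$. Then $\eta P_X\le\mu\le P_X$, and $\mu$ has a bounded density. Put $a=r/\delta$ and $\bar a=\bar r/\delta$.

Apply (T2) to independent sums and take a union bound. With probability at least $1-C/n$, the following hold for all $\delta$, $A\in\mathcal A_\delta$ and $p\in\mathcal N_\delta$:

- $\sqrt{n_A/n}+a$ and $\sqrt{\mu(A)}+a$ agree up to logarithmic factors;
- $n^{-1}\sum_i1\{T_i=t\}\mu_{\psi_{\delta,A}}(W_i)$ differs from $\delta\int_Ap_\delta\,d\mu$ by $\lesssim r(\sqrt{\mu(A)}+a)$;
- $n^{-1}\sum_i1\{T_i=t,X_i\in A\}\delta p(X_i)$ differs from $\delta\int_Ap\,d\mu$ by at most the same order.

Work on this event and the event of Lemma S2. Let $p^\circ$ be the approximant in Proposition 1. By Cauchy–Schwarz, $\mathcal L_\delta(p^\circ)\lesssim\bar r$, and hence $\mathcal L_\delta(\widehat p_\delta)\lesssim\bar r$. It follows that
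$$\Big|\int_A(\widehat p_\delta-p^\circ)\,d\mu\Big|\lesssim\bar a\{\sqrt{\mu(A)}+\bar a\},\qquad A\in\mathcal A_\delta.$$

Take $A=\{\pm(\widehat p_\delta-p^\circ)>s\}$ for dyadic $s\in[r,1]$, and multiply by $s$. This gives
$$s^2\mu(A)\lesssim\bar a\,s\sqrt{\mu(A)}+\bar a^2,$$
so $s^2\mu(A)\lesssim\bar a^2$. Summing over $s$ yields $\|\widehat p_\delta-p^\circ\|_{L^2(\mu)}^2\lesssim\bar a^2+r^2$.

Consequently $\delta\|\widehat p_\delta-p_\delta\|_{L^2(P_X)}\lesssim\bar r$. Sum over $\delta$ and use (3.1). Because the estimator is clipped, the exceptional event contributes at most $C/n\le Cr^2$ to the squared risk. ∎

### S5. Proofs of Theorems 2 and 3

**Step 1: Reduction.** Let $X$ be uniform, let $T$ be an independent fair coin, and let there be no censoring. Take $M=(M_1,0,\ldots,0)$ with $M_1$ binary and $P(M_1=1\mid T=t,X)=(1+t)/3$.

In one arm use the outcome generator $1-m_1z(x)$, and in the other use the constant 1. Assumptions (I)–(III) hold if the random function $z$ satisfies $|z|\le2/3$, has sufficiently small derivatives and Hölder seminorm, and has $P\{z(x)\le0\}\ge1/4$.

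For a suitable choice of arm, the effect $e$ is a fixed nonzero multiple of
$$R(x)=Ez(x)_+.$$
The data can be simulated from $n$ copies of $(X,z(X))$. It therefore suffices to bound the risk for $R$ in this experiment.

**Step 2: The first term.** With probability $1/2$, let $z=0$. Otherwise let $z=1/4+h(x)+V$, where $V$ has density proportional to $\cos^2(4\pi y)$ on $[-1/8,1/8]$. Let $h$ be a signed sum of smooth bumps of height $c\ell^\beta$ on the dyadic cubes of side $\ell$.

Then $R=1/8+h/2$. Since $V$ has finite Fisher information, changing one sign changes the law of one observation by squared Hellinger distance at most $C\ell^{2\beta+d}$. Assouad's lemma with $\ell\asymp n^{-1/(2\beta+d)}$ gives the lower bound $cn^{-\beta/(2\beta+d)}$.

**Step 3: Paths that cross the horizon.** Let $\delta\le1/4$ and $\ell\asymp\delta^{1/\beta}$ be dyadic, with $\ell\ge\delta$. Write $x=(x_1,x')$. Partition $[0,1]^{d-1}$ into cubes $Q$ of side $\ell$, and let $\phi_Q$ be a fixed nonzero smooth $[0,1]$-valued bump rescaled to the interior of $Q$. Use the slopes
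$$b\in(\delta/\ell)\{0,\ldots,k-1\}^{d-1},\qquad k=\lceil\ell/(2d\delta)\rceil.$$
They satisfy $0\le b\cdot x'\le1/2$, and their number is $B\asymp\delta^{4-2\alpha}$. For $d=1$, take one slope $b=0$ and $\phi_Q=1$.

Let $\Phi$ be the $d$th derivative of a nonzero smooth function compactly supported in $(0,1)$, scaled so that $|\Phi''|\le1/2$. For $|s|\le1$, let $F_s^{-1}$ be the quantile function of the density $1+s\Phi''$ on $[0,1]$.

Index signs $\sigma_{bQj}$ by slopes, cubes and $j\in\{0,\ldots,1/\delta-1\}$. Their number is $N=B\ell^{1-d}/\delta\asymp\delta^{-d}$. Given $\sigma$, generate $z$ as follows.

- With probability $1/2$, $z$ is constant in $x$, with density proportional to $(\delta+|y|)^{-2}$ on $[-1/2,1/2]$.
- Otherwise, draw $b$, $j$ and $V\in[0,1]$ independently and uniformly. Independently draw $\lambda$ from a fixed smooth density $\varpi$ supported in $[c_0,2c_0]$. Set
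$$z(x)=\lambda\{x_1+b\cdot x'-\delta j-\delta F^{-1}_{s(x')}(V)\},\qquad s(x')=\sum_Q\sigma_{bQj}\phi_Q(x').$$

The factor $\lambda$ makes the perturbation average out away from the horizon. The constant paths mask it near the horizon.

Derivatives of order $i\ge1$ of the quantile term are at most $C\delta\ell^{-i}\le C\ell^{\beta-i}$. Interpolating between orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ bounds its Hölder norm. For small fixed $c_0$, the conditions of Step 1 hold and $|z|\le1/2$.

Let the subscript 0 denote the construction with $\sigma=0$. Two integrations by parts give
$$R_\sigma-R_0=\frac{E\lambda}{2}\,\frac{\delta^2}{B}\sum_{b,Q,j}\sigma_{bQj}h_{bQj},\qquad h_{bQj}(x)=\phi_Q(x')\Phi\Big(\frac{x_1+b\cdot x'}\delta-j\Big).\tag{S3}$$

**Step 4: Information.** Give $\sigma$ the uniform prior. For $y\ne0$, the density of $\lambda s$ at $y$ is $k_y(s)=\varpi(y/s)/|s|$. This is smooth and compactly supported in $s$. By scaling, $\|k_y\|_1\le C$ and $\|k_y''\|_1\le C/y^2$.

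For $x'\in Q$, the conditional densities of $z(x)$ under $\sigma$ and under 0 differ by $(2B)^{-1}\sum_bU_b$, where
$$U_b=\phi_Q(x')\sum_j\sigma_{bQj}\int\Phi''(s/\delta-j)\,k_y(x_1+b\cdot x'-s)\,ds.$$
Bounding directly, or first integrating by parts twice, gives $|U_b|\le C\min(1,\delta^2/y^2)$. Under the prior, the $U_b$ are independent and centered.

The conditional density under 0 is at least $\delta/\{4(\delta+|y|)^2\}$ on $[-1/2,1/2]$. Bounding Kullback–Leibler divergence by chi-squared divergence, we obtain
$$\mathcal I\le\frac{Cn}{B}\int\min(1,\delta^4/y^4)\frac{(\delta+|y|)^2}{\delta}\,dy\le\frac{Cn\delta^2}{B}\asymp n\delta^{2\alpha-2}.\tag{S4}$$

**Step 5: Separation.** Write $i=(b,Q,j)$. We claim that for all real coefficients $a_i$,
$$\Big\|\sum_ia_ih_i\Big\|_{L^2}^2\le C\delta\ell^{d-1}\sum_ia_i^2=C\frac BN\sum_ia_i^2.\tag{S5}$$

Different cubes have disjoint supports, so fix $Q$. Extend $x_1$ to the real line, rescale it by $\delta$, and rescale $Q$ to the unit cube. The slopes become distinct integer vectors $\mathbf k$. The Fourier transform in the first coordinate is
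$$\phi(x')\widehat\Phi(\omega)\sum_{\mathbf k}e^{\mathrm i\omega\mathbf k\cdot x'}V_{\mathbf k}(\omega),$$
where $\phi$ is the unscaled bump and $|V_{\mathbf k}|$ is $2\pi$-periodic with mean square $\sum_ja_{\mathbf kQj}^2$.

Enlarge each side of the unit cube to a whole number of periods $2\pi/|\omega|$. Orthogonality then bounds the integral of the squared modulus over $x'$ by
$$|\widehat\Phi(\omega)|^2(1+2\pi/|\omega|)^{d-1}\sum_{\mathbf k}|V_{\mathbf k}(\omega)|^2.$$
The prefactor is bounded and rapidly decreasing, because $\widehat\Phi$ vanishes to order $d$ at zero. Integrating over $\omega$ proves (S5).

At each $x$, at most $B$ of the $h_i$ are nonzero, and $\sum_i\|h_i\|_{L^1[0,1]^d}\ge cB$. The Khintchine and Cauchy–Schwarz inequalities give $E\|\sum_i\sigma_ih_i\|_1\ge c\sqrt B$.

For any fixed integrable $h$, the function $\sigma\mapsto\|\sum_i\sigma_ih_i-h\|_1$ is convex. By symmetry its mean is at least $c\sqrt B$, and by (S5) it is $C\sqrt{B/N}$-Lipschitz. Thus (T4) and (S3) show that every $L^1$ ball of radius
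$$c\delta^2B^{-1/2}\asymp\delta^\alpha$$
contains $R_\sigma$ with prior probability at most $Ce^{-cN}$.

Choose $\delta\asymp n^{-1/(2\alpha+d-2)}$ with a sufficiently small constant. By (S4) and (T5), every estimator has error at least $c\delta^\alpha$ with probability at least $1/2$. Together with Step 2, this proves Theorem 2. ∎

**Step 6: The mean-only model.** In Step 3, replace the constant paths by $\pm1/4$ with equal probabilities. The law stays in $\mathcal P$, identity (S3) is unchanged, and $1/16\le R_\sigma\le5/16$.

For subjects in the chosen arm with $M_1=1$, now replace the outcome law by a law on $\{1/4,1\}$ with $P(Y=1/4\mid X=x)=4R_\sigma(x)/3$. The restricted mean is unchanged, so the new law lies in $\mathcal P^{\rm mean}$.

These probabilities lie in $[1/12,5/12]$. Hence
$$\mathcal I\le CnE\|R_\sigma-R_0\|_2^2\le Cn\delta^4/B\asymp n\delta^{2\alpha}.$$
Step 5 with $\delta\asymp n^{-1/(2\alpha+d)}$ proves Theorem 3. ∎

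### S6. Proof of Proposition 2

Use the embedding in Step 1 of Section S5. Let $a(x)=1/2+\sum_{j<n}V_jx_1^j$, where the $V_j$ are independent and uniform on a sufficiently small interval around zero. Draw $a$ once, as part of the prior.

For subjects in the chosen arm with $M_1=1$, consider two specifications. In each, $Y$ and $C$ are conditionally independent and equal 1 except as stated.

- First: $Y=a(X)$ with probability $1/2$, and $C=a(X)-\varepsilon$ with probability $1/3$.
- Second: $Y=a(X)$ with probability $1/3$, and $C=a(X)+\varepsilon$ with probability $1/2$.

All other subjects have $Y=C=1$. Both specifications satisfy the modified assumptions. The function $R$ is uniformly close to $1/4$ in the first and to $1/6$ in the second.

Under both, an early event, an early censoring and survival to the horizon each have probability $1/3$, independently of $a$ and $X$. Condition on these types and on all $(W_i,T_i)$. The first coordinates of the $X_i$ are almost surely distinct, so their Vandermonde matrix is invertible. Thus $(a(X_i))_{i\le n}$ has a Lebesgue density.

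The observed early times under the two priors differ only by a translation of $2\varepsilon$ in the censored coordinates. Translation is continuous in $L^1$, so by dominated convergence the total variation distance between the two data laws tends to zero as $\varepsilon\to0$. No test can distinguish them with error probability bounded below $1/2$, while their targets remain separated by a constant independent of $n$. ∎
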